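\documentclass{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{lemma}[theorem]{Lemma}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newcommand{\E}{\mathbb E}
\newcommand{\R}{\mathbb R}
\newcommand{\G}{\mathcal G}
\newcommand{\A}{\mathcal A}
\newcommand{\X}{\mathcal X}
\newcommand{\F}{\mathcal F}
\newcommand{\DDP}{\mathrm{DDP}_{\mathcal G}}
\newcommand{\vol}{\operatorname{vol}}
\newcommand{\tr}{\operatorname{tr}}
\newcommand{\ep}{\varepsilon}

\title{Minimax Optimal Fair Classification\\ for Every Family of Protected Groups}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
A fair classifier must learn acceptance thresholds in addition to the regression function. For two protected groups, Zeng, Cheng and Dobriban determined the resulting cost. Under the usual margin exponent $\gamma=1$ it is of order $1/n$, which is negligible. We determine this cost when demographic disparity is bounded over an arbitrary family of groups, possibly infinite and overlapping. Under a two-sided margin condition, it is $(k_n/n)^{(1+\gamma)/(2\gamma)}$, where the \emph{effective number of groups} $k_n$ is defined by a weighted form of the combinatorial discrepancy of the family. Our bounds match up to a factor of order $\sqrt{\log n}$ for every family, and up to constants under a regularity condition. For $\gamma=1$, the cost is $n^{-2/3}$ for age ranges and $n^{-(r+1)/(2r+1)}$ for half-spaces in $r$ attributes, and no family has a rate strictly between $n^{-1}$ and $n^{-2/3}$. The upper bounds hold for the ordinary excess misclassification risk. They are attained by a post-processing method without tuning parameters. Under every distribution, this method satisfies all fairness constraints on average over the training data. For families of finite VC dimension, it violates them by $O(n^{-1/2})$ with high probability.
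\end{abstract}

\section{Introduction}

Decisions about credit, employment and health care are increasingly made by classifiers learned from data, and these classifiers are often required to accept members of different protected groups at similar rates. The groups are rarely just two. Age defines a continuum of nested groups, and several attributes define many intersections. A classifier can treat each attribute fairly and still disadvantage an intersection. For this reason, Kearns et al.\ \cite{KNRW} proposed to bound disparity over a whole family $\G$ of groups.

How much data does such a requirement cost? Zeng, Cheng and Dobriban \cite{ZCD} answered this for two groups. With $n$ observations, a $\beta$-smooth regression function of $d$ features, and margin exponent $\gamma$, they obtained the minimax rate
\begin{equation}\label{eq:zcd}
n^{-(1+\gamma)\beta/(2\beta+d)}+n^{-(1+\gamma)/(2\gamma)}
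\end{equation}
in the regime where the thresholds are hardest to estimate. The first term is the classical one \cite{AT}. The second is the cost of estimating the thresholds. It dominates only if $\gamma>1+d/(2\beta)$. In particular, it never matters in the standard case $\gamma=1$, where the score has a bounded, positive density near the threshold.

For a general family, the threshold is an unknown function of the protected attribute. Uniform convergence gives errors of order $n^{-1/2}$ when $\G$ has finite VC dimension \cite{KNRW}. This leaves open whether faster rates are possible, and which property of $\G$ decides them.

We show that the deciding property is \emph{discrepancy}: how well signed weights on $N$ individuals can be balanced across all groups at once. Discrepancy defines an effective number of groups $k_n$ (Definition~\ref{def:disc}), and the minimax rate is
\begin{equation}\label{eq:main}
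n^{-(1+\gamma)\beta/(2\beta+d)}+(k_n/n)^{(1+\gamma)/(2\gamma)}.
\end{equation}
Table~\ref{tab} gives examples. Fairness can now be the dominant cost even when $\gamma=1$. The VC dimension does not predict the rate: half-planes in two attributes are costlier than boxes in any fixed number of attributes.

\begin{table}[h]
\centering
\begin{tabular}{l|ccc}\hline
Family of groups & Discrepancy $\kappa_N$ & $k_n$ & Cost of fairness\\\hline
Finite, or disjoint & eventually $0$ & $1$ & $n^{-1}$\\
Intervals in $\R$ & $N^{-1}$ & $n^{1/3}$ & $n^{-2/3}$\\
Boxes in $\R^r$ (up to logarithms) & $N^{-1}$ & $n^{1/3}$ & $n^{-2/3}$\\
Half-spaces in $\R^r$ & $N^{-(r+1)/(2r)}$ & $n^{r/(2r+1)}$ & $n^{-(r+1)/(2r+1)}$\\
Infinite VC dimension & $1$ & $n$ & $1$\\\hline
\end{tabular}
\caption{Orders of magnitude for $\gamma=1$ and a fixed disparity level.}\label{tab}
\end{table}

Our contributions are the following.
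\begin{itemize}
\item \textbf{A minimax lower bound for every family.} We prove that no classifier improves on \eqref{eq:main}, with a constant that does not depend on $\G$ (Theorem~\ref{thm:lower}). The second term remains when the regression function is known.
\item \textbf{A matching classifier.} A linear programming method, FairLP, attains \eqref{eq:main} up to a factor of order $\sqrt{\log n}$ in the second term (Corollary~\ref{cor:minimax}). This factor is absent for finite families, intervals and half-spaces. The rate holds for the ordinary excess risk, and the fairness guarantees need no assumption on the distribution (Theorem~\ref{thm:fair}).
\item \textbf{A classification of all families.} Every family is either as cheap as two groups, or at least as costly as intervals but cheaper than $n^{-1/2}$, or not uniformly learnable (Theorem~\ref{thm:tri}). Simple combinatorial conditions separate the cases.
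\end{itemize}

\section{Related Literature}

\textbf{Fairness for Many Groups.} Guarantees over rich families of groups were introduced in \cite{KNRW,HKRR}, and we use the disparity measure of \cite{KNRW}. Bayes-optimal fair classifiers have been derived by duality for two groups \cite{MW} and for finitely many overlapping groups \cite{YCK,XZ}. The sampling errors in the guarantees of \cite{ABDLW,KNRW,XZ} are of order $n^{-1/2}$.

\textbf{Minimax Rates for Fair Learning.} Our starting point is \cite{ZCD}. From it we take the fairness-aware excess risk, the use of a two-sided margin condition, and the idea of moving a threshold by slightly reweighting the features. Hou and Zhang \cite{HZ} obtain minimax rates for a binary attribute when the constraint must hold with high probability, including for group-blind classifiers. They also give upper bounds for a multi-class attribute. Xue and Yu \cite{XY} add privacy constraints, and Chzhen and Schreuder \cite{CS} treat regression. We know of no earlier minimax fast rates for infinite overlapping families.

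\textbf{Discrepancy and Convex Hulls.} Upper bounds for learning over convex hulls of VC classes are classical; see, e.g., \cite{BKP}. Alon et al.\ \cite{AGHM} related shattering by such hulls to weighted discrepancy in a study of boosting. Our $\kappa_N$ is a version of their margin, restricted to the groups that separate two given points. Restricted invertibility was used to approximate hereditary discrepancy in \cite{NT}. We also use offset Rademacher complexity \cite{LRS} and the entropy bound of \cite{RV}.

\textbf{Exchangeability.} Including the test point in the calibration sample is the idea of conformal prediction \cite{VGS}. It was used for exact demographic parity with disjoint groups in \cite{CS}, and with linear programs for coverage on overlapping groups in \cite{GCC}. Our high-probability fairness bound averages hold-out errors, as in \cite{BKL}.

\section{Classification with Bounded Disparity over a Family of Groups}\label{sec:setup}

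Let $(X,A,Y)\sim P$, with features $X\in\X$, protected attribute $A\in\A$ and label $Y\in\{0,1\}$. Here $\A$ is any measurable space with measurable singletons. We write $Ph$ for the mean of a function $h$ under $P$. A classifier $f:\X\times\A\to[0,1]$ gives the probability of the prediction $\widehat Y_f=1$. With $\eta(x,a)=P(Y=1\mid X=x,A=a)$ and the \emph{score} $s=\eta-1/2$, its misclassification risk is
\[
R(f)=P(Y=1)-2P[sf].
\]

Let $\G$ be a family of measurable subsets of $\A$, at least one of which is neither $\emptyset$ nor $\A$. For measurability we take $\G$ countable. Geometric families can be given rational parameters, which does not change their traces on finite sets. We identify a group $G$ with the function $1_G(A)$. The \emph{demographic disparity} of $f$ is
\[
\DDP(f)=\sup_{G\in\G}\big|P[(f-Pf)1_G]\big|
=\sup_{G\in\G}P(G)\,\big|P(\widehat Y_f=1\mid A\in G)-P(\widehat Y_f=1)\big|.
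\]
For two groups, this is the absolute difference in acceptance rates multiplied by $P(A=0)P(A=1)$. We fix $\delta\in(0,1/16]$ and call $f$ \emph{$\delta$-fair} if $\DDP(f)\le\delta$.

\subsection{Fair Bayes-Optimal Classifier}

Let $\mathcal C$ be the closed convex hull in $L_2(P)$ of the functions $\pm(1_G-P(G))$, $G\in\G$. The following is the usual duality statement, extended to infinite families.

\begin{proposition}[Fair Bayes-optimal classifier]\label{prop:bayes}
For every $P$, there are a $\delta$-fair classifier $f^\star$, a number $\Lambda\ge0$ and a threshold function $t^\star\in\Lambda\mathcal C$ such that
\begin{equation}\label{eq:kkt}
f^\star=1\text{ on }\{s>t^\star\},\qquad f^\star=0\text{ on }\{s<t^\star\},\qquad P[f^\star t^\star]=\delta\Lambda .
\end{equation}
For any such triple, $f^\star$ minimizes $R$ among $\delta$-fair classifiers.
\end{proposition}

Thus an individual with attribute $a$ is accepted when $\eta(x,a)>1/2+t^\star(a)$, and $Pt^\star=0$. We will assume no smoothness of $t^\star$, or of the law of $X$ as a function of $a$. The regularity of $t^\star$ comes from the fairness constraint itself.

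\section{Minimax Lower Bound for Fair Classification}\label{sec:lower}

\subsection{Measures of Performance}

We consider the excess risk, the fairness-aware excess risk of \cite{ZCD}, and the probability of deciding differently from $f^\star$:
\[
d_R(f)=R(f)-R(f^\star),\qquad
d_E(f)=2P\big[|f-f^\star|\,|s-t^\star|\big],\qquad
d_\Delta(f)=P|f-f^\star|.
\]
An unfair classifier can have $d_R<0$, so we use $d_R$ only for procedures that respect the constraint. Write $\E$ for expectation over the training sample. A learned classifier $\widehat f$ is \emph{$\delta$-fair on average} if $\DDP(\E\widehat f)\le\delta$ for every $P$. In other words, all constraints hold when acceptance probabilities are computed over both the training sample and the new individual.

\subsection{Conditions on the Data Distribution}

Fix $\gamma\ge1$ and $L\ge1$. We use the conjugate exponents
\[
p=1+\gamma,\qquad p'=(1+\gamma)/\gamma .
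\]

\begin{definition}[Margin condition, adapted from \cite{AT,ZCD}]\label{def:margin}
The distribution $P$ satisfies the margin condition if some triple in Proposition~\ref{prop:bayes} has the following properties. For all $y\in(0,1]$ and both signs,
\[
P(|s-t^\star|\le y)\le Ly^\gamma,\qquad
P\big(0<\pm(s-t^\star)\le y\mid A\big)\ge y^\gamma/L\quad\text{a.s.}
\]
\end{definition}

This holds with $\gamma=1$ if, given $A$, the score has a density that is uniformly bounded above and below in a fixed neighborhood of the threshold.

\begin{proposition}[Comparing the measures]\label{prop:compare}
Under the margin condition, $f^\star$ and $t^\star$ are almost surely unique. Every learned classifier satisfies $(\E d_\Delta(\widehat f))^{p'}\le C\,\E d_E(\widehat f)$, with $C=C(\gamma,L)$. If it is $\delta$-fair on average, then also $\E d_E(\widehat f)\le\E d_R(\widehat f)$.
\end{proposition}

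It therefore suffices to prove lower bounds for $d_\Delta$ and upper bounds for $d_R$.

\begin{definition}[Parameter space]\label{def:space}
Let $\X=[0,1]^d$ and $\beta>0$. The class $\mathcal P$ consists of the distributions that satisfy the margin condition and the following two conditions of \cite{AT}.
\begin{enumerate}
\item The regression function $\eta(x,a)=\eta(x)$ is $(\beta,L)$-H\"older on $\R^d$. That is, $|\eta(x')-\eta_x(x')|\le L\|x'-x\|^\beta$, where $\eta_x$ is the Taylor polynomial of degree $\lceil\beta\rceil-1$ at $x$.
\item The law of $X$ has a density with values in $[1/L,L]$ on its support. The support fills at least a fraction $1/L$ of every ball of radius at most $1/L$ centered in it.
\end{enumerate}
\end{definition}

The features may include numerical protected attributes. Conditions 1 and 2 serve only to fix the difficulty of estimating $\eta$. Our general upper bound does not use them.

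\subsection{Minimax Lower Bound}

For $b,b'\in\A$, let $\G_{b,b'}=\{G\in\G:b\in G,\ b'\notin G\}$. We call the nonempty families of this form \emph{pinned}.

\begin{definition}[Pinned discrepancy and effective number of groups]\label{def:disc}
For $N\ge1$, let
\[
\kappa_N=\sup_{\G_{b,b'}\neq\emptyset}\ \sup_{a_1,\dots,a_N\in\A}\ \min_{w\in\R^N:\|w\|_1=1}\ \max_{G,G'\in\G_{b,b'}}\ \sum_{i=1}^Nw_i\big(1_G(a_i)-1_{G'}(a_i)\big).
\]
Set
\[
k_n=\min\{k\ge1:\kappa_k\le(k/n)^{1/(2\gamma)}\},\qquad \psi_n=(k_n/n)^{(1+\gamma)/(2\gamma)}.
\]
\end{definition}

Since $\kappa_N\le1$, we have $1\le k_n\le n$. Let $\mathrm{disc}_N$ be the usual discrepancy: the maximum over $N$ points of $\min_{\sigma\in\{\pm1\}^N}\max_G|\sum_i\sigma_i1_G(a_i)|$. Taking $w=\sigma/N$ gives
\begin{equation}\label{eq:disc}
\kappa_N\le2\,\mathrm{disc}_N/N .
\end{equation}
Write $\phi_n=n^{-\beta/(2\beta+d)}$.

\begin{theorem}[Minimax lower bound]\label{thm:lower}
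There is $L_0=L_0(\beta,\gamma,d)$ such that, for $L\ge L_0$, every family $\G$, every $n\ge1$ and every classifier $\widehat f$ learned from $n$ i.i.d.\ observations,
\[
\sup_{P\in\mathcal P}\E d_\Delta(\widehat f)\ge c\big(\phi_n^\gamma+\sqrt{k_n/n}\big),\qquad
\sup_{P\in\mathcal P}\E d_E(\widehat f)\ge c\big(\phi_n^{1+\gamma}+\psi_n\big).
\]
Here $c>0$ depends only on $\beta,\gamma,d,L$. The terms involving $k_n$ already arise on a subclass of $\mathcal P$ with a single regression function.
\end{theorem}

The role of pinning is as follows. Suppose that a classifier favors the attribute value $b$ by the full allowance $\delta$, disfavors $b'$ by the same amount, and accepts all other values at the average rate. Then every group in $\G_{b,b'}$ has a binding constraint. Any mixture of these groups, centered and scaled, can therefore be the optimal threshold function. For age ranges, the mixtures include monotone staircases, which explains the rate $n^{-2/3}$ familiar from isotonic regression. In general, a volume argument shows that the mixtures contain a cube with side of order $\kappa_N$ on $N/2$ attribute values. The proof, in Appendix~\ref{app:lower}, makes its vertices hard to distinguish.

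\section{FairLP: Post-processing by an Exchangeable Linear Program}

Consider $m$ points $(x_i,a_i)$ with empirical measure $P_m$. For $q\in[0,1]$, define
\[
\F_m(q)=\big\{f\in[0,1]^m:\ P_mf=q,\ \ |P_m[(f-q)1_G]|\le\delta\ \text{ for all }G\in\G\big\}.
\]
This polytope contains the constant vector $q$. The union $\F_m=\bigcup_q\F_m(q)$ is also a polytope. When we maximize a linear function over one of these sets, we always choose the maximizer of least Euclidean norm. This choice is equivariant under permutations of the points.

Let $n\ge8$ and $m=\lfloor n/4\rfloor$. Take disjoint subsamples $\mathcal S_1,\mathcal S_2,\mathcal S_3$ of sizes $m$, $m$ and $2m-1$.

\medskip\noindent\textbf{Step 1.} Fit any estimator $\widehat\eta:\X\times\A\to[0,1]$ on $\mathcal S_1$, and set $\widehat s=\widehat\eta-1/2$.

\medskip\noindent\textbf{Step 2.} On $\mathcal S_2$, maximize $P_m[\widehat sf]$ over $\F_m$. Let $\widehat q=P_mf$ be the acceptance rate of the maximizer.

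\medskip\noindent\textbf{Step 3.} For a new point $z=(x,a)$ and a subsample $I\subset\mathcal S_3$ of size $m-1$, maximize $P_m[\widehat sf]$ over $\F_m(\widehat q)$ on the $m$ points $I\cup\{z\}$. Let $f_I(z)$ be the coordinate of the maximizer at $z$.

\medskip\noindent\textbf{Output.} The classifier $\widehat f_n$ is the average of $f_I$ over all such $I$.

\medskip
To make a prediction, one draws a fresh uniform $I$, solves one linear program, and accepts with probability $f_I(z)$. If $\G$ has VC dimension $v$, the program involves at most $(m+1)^v$ distinct groups. Steps 2 and 3 use no labels, and need no knowledge of $\gamma$, $L$ or $\kappa_N$.

\section{Analysis of FairLP}\label{sec:upper}

In this section, $\G$ has VC dimension at most $v$, where $1\le v<\infty$.

\subsection{Convergence Rate and Minimax Optimality}

Call $\G$ \emph{regular} if $\kappa_N=0$ for some $N$, or if $\kappa_N\asymp N^{-\alpha}$ for some $\alpha>1/2$. We measure the error of Step 1 by
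\[
e(\widehat\eta)=P\big[\,|\widehat\eta-\eta|\,1\{|s-t^\star|<2|\widehat\eta-\eta|\}\big].
\]
This quantity controls the standard bound for a plug-in rule that \emph{knows} the thresholds.

\begin{theorem}[Excess risk upper bound; abstract version]\label{thm:upper}
Under the margin condition, for any estimator in Step 1,
\[
\E d_R(\widehat f_n)\le C\Big[\E e(\widehat\eta)+\big(v^2+\sqrt{v\log n}\big)\psi_n\Big],
\]
where $C$ depends only on $\delta,\gamma,L$. If $\G$ is regular, then $v^2+\sqrt{v\log n}$ can be replaced by a constant that depends also on $\G$, but not on $n$ or $P$.
\end{theorem}

The theorem applies to any regression method, in any dimension. For all $y>0$, we have $e(\widehat\eta)\le yP(|s-t^\star|\le2y)+P(\widehat\eta-\eta)^2/y$. Hence $\E e(\widehat\eta)\le C(\E P(\widehat\eta-\eta)^2)^{(1+\gamma)/(2+\gamma)}$, and any mean squared error bound can be inserted. Local polynomials give the sharp result on $\mathcal P$.

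Let $\mathcal R_n^\Delta$ and $\mathcal R_n^E$ be the minimax values of $\E d_\Delta$ and $\E d_E$ over $\mathcal P$, among all learned classifiers. Let $\mathcal R_n^R$ be the minimax value of $\E d_R$ among those that are $\delta$-fair on average.

\begin{corollary}[Minimax rate]\label{cor:minimax}
Let $L\ge L_0$ and $n\ge8$. Each of $(\mathcal R_n^\Delta)^{p'}$, $\mathcal R_n^E$ and $\mathcal R_n^R$ lies between
\[
c\big(\phi_n^{1+\gamma}+\psi_n\big)\qquad\text{and}\qquad
C\Big(\phi_n^{1+\gamma}+\big(v^2+\sqrt{v\log n}\big)\psi_n\Big),
\]
where $c,C>0$ do not depend on $\G$ or $n$. If $\G$ is regular, all three are of order $\phi_n^{1+\gamma}+\psi_n$. FairLP attains the upper bounds when Step 1 uses the local polynomial estimator of \cite{AT}.
\end{corollary}

\subsection{Finite-Sample Fairness}

\begin{theorem}[Distribution-free fairness]\label{thm:fair}
For any estimator in Step 1, FairLP is $\delta$-fair on average. Moreover, there is a universal constant $C$ such that, for every $P$ and $\xi\in(0,1)$, with probability at least $1-\xi$ over the training sample,
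\[
\DDP(\widehat f_n)\le\delta+C\sqrt{\frac{v+\log(1/\xi)}{n}} .
\]
\end{theorem}

Thus the disparity is controlled at the parametric rate, even when the optimal decisions cannot be learned at that rate. For age ranges and $\gamma=1$, every method decides differently from $f^\star$ on a fraction of order at least $n^{-1/3}$ of the population in the worst case.

\section{Rates for Specific Families}\label{sec:examples}

Define the \emph{overlap} of $\G$ as $\omega=\sup_{b,b'}|\G_{b,b'}|$. It is finite for finite families, for disjoint families, and for finite unions of disjoint families.

\begin{theorem}[Three regimes]\label{thm:tri}
Every family $\G$ falls in exactly one of the following cases.
\begin{enumerate}
\item The overlap is finite. Then $\G$ is regular, has finite VC dimension, and $\psi_n\asymp n^{-(1+\gamma)/(2\gamma)}$.
\item The overlap is infinite and the VC dimension is finite. Then, for some $c,C>0$,
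\[
n^{-(1+\gamma)/(1+2\gamma)}\le\psi_n\le Cn^{-1/2-c}.
\]
\item The VC dimension is infinite. Then $\psi_n=1$, and no method is uniformly consistent in $d_E$ or $d_\Delta$.
\end{enumerate}
\end{theorem}

So the two-group rate \eqref{eq:zcd} extends to all families of finite overlap. Every other family has a cost of fairness that is larger by a power of $n$.

\begin{corollary}[Geometric families]\label{cor:geo}
Intervals in $\R$ and half-spaces in $\R^r$ are regular, with
\[
\psi_n\asymp n^{-\frac{1+\gamma}{1+2\gamma}}\qquad\text{and}\qquad
\psi_n\asymp n^{-\frac{(1+\gamma)(r+1)}{2r+2\gamma(r+1)}},
\]
respectively. For axis-parallel boxes in $\R^r$, $\psi_n$ has the same order as for intervals, up to a power of $\log n$.
\end{corollary}

For $\gamma=1$, the cost of fairness dominates the classical term when $\beta>d$ for intervals, and when $\beta>d(r+1)/(2r)$ for half-spaces.

\section{Summary and Discussion}

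We have characterized the finite-sample cost of bounding demographic disparity over any family of groups. The cost is that of estimating $k_n$ separate thresholds, where $k_n$ is determined by the pinned discrepancy of the family.

Several limitations remain. A factor $\sqrt{\log n}$ separates our bounds for irregular families. We treat $\delta$ as fixed, and have not optimized the dependence on $\delta$ or $v$. Our margin condition requires $\gamma\ge1$, excludes ties, and bounds the mass near the threshold from below for each attribute value. It is therefore stronger than that of \cite{ZCD} in the two-group case. Finally, our classifiers use the protected attribute. The corresponding rates for group-blind classifiers and for equalized odds are left for future work.

\appendix
\section*{Appendix}
\section*{Additional Notation and Cited Results}

On $m$ points, we write $\langle u,u'\rangle_m=P_m[uu']$ and $\|u\|_m^2=P_mu^2$. The vector $\ep$ has independent uniform signs as coordinates. Constants $c,C>0$ may change from line to line. They do not depend on $n$, $P$ or $\G$ unless we say so. We use the following known results.

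\begin{itemize}
\item[(F1)] \emph{VC bounds} \cite{VW}. A family of VC dimension at most $v\ge1$ has at most $(m+1)^v$ traces on $m$ points. For any real $D\in(0,m]$, a family of VC dimension at most $D$ has at most $(em/D)^D$ traces. For an i.i.d.\ sample and a fixed function $|h|\le1$, we have $\E\sup_G|(P_m-P)[h1_G]|^2\le Cv/m$.
\item[(F2)] \emph{Contraction} \cite{MZ}. If each $\varphi_i$ is $2$-Lipschitz and $F$ is any function of $u$, then
$\E\sup_u\{\sum_i\ep_i\varphi_i(u_i)+F(u)\}\le\E\sup_u\{2\sum_i\ep_iu_i+F(u)\}$.
\item[(F3)] \emph{Restricted invertibility} \cite[Theorem 2, with $\epsilon=1/2$]{SS}. Let $\Sigma\ne0$ be a positive semidefinite $m\times m$ matrix with $\tr\Sigma\ge4k\|\Sigma\|$. Then some $k\times k$ principal submatrix has least eigenvalue at least $\tr\Sigma/(4m)$.
\item[(F4)] \emph{Difference bodies} \cite{RS}. A convex body $K\subset\R^N$ satisfies $\vol(K-K)\le4^N\vol(K)$.
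\item[(F5)] \emph{Entropy} \cite[Theorem 1.3]{RV}. Let $\mathrm{fat}(F,y)$ be the largest size of a set carrying a function $h$ such that the class $F$ realizes every pattern of inequalities $f\le h$ or $f\ge h+y$ on it. Suppose that for some $\lambda>1$ we have $\mathrm{fat}(F,\lambda y)\le\mathrm{fat}(F,y)/2$ for all $y>0$. Then every $y$-separated subset of $F$ in $\|\cdot\|_m$ has log-cardinality at most $C_\lambda\,\mathrm{fat}(F,cy)$.
\item[(F6)] \emph{Local polynomials} \cite[Theorem 3.2]{AT}. Under conditions 1 and 2 of Definition~\ref{def:space}, a truncated local polynomial estimator based on $m$ observations satisfies $\Pr(|\widehat\eta(x)-\eta(x)|\ge y)\le C\exp(-cy^2/\phi_m^2)$ for all $y>0$ and almost all $x$.
\end{itemize}

\section{Additional Lemmas}

The lemmas below are proved in Appendix~\ref{app:lemmas}. The first three are used for the lower bound.

\begin{lemma}[Large discrepancy gives a cube]\label{lem:cube}
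Let $K\subset\R^N$ be compact and convex, with $K-K\supset[-\kappa,\kappa]^N$ for some $\kappa>0$. Then the projection of $K$ on some set of more than $N/2$ coordinates contains an axis-parallel cube of side $\kappa/256$.
\end{lemma}

\begin{lemma}[Two score distributions]\label{lem:dens}
Let $|\tau|\le1/4$, $0\le h\le1/32$ and $\rho\in[1/4,3/4]$. Put $\nu_0(y)=\mathrm{dist}(y,\{\tau-h,\tau+h\})^{\gamma-1}$. There are densities $\nu_\sigma^{\tau,h,\rho}$, $\sigma=\pm1$, on $[-3/8,3/8]$ with the following properties, where the constants depend only on $\gamma$.
\begin{enumerate}
\item We have $c\nu_0\le\nu_\sigma\le C\nu_0$. On $(\tau-h,\tau+h)$ we have $\nu_\sigma=\nu_0$, and this interval has mass $2h^\gamma/\gamma$.
\item The mass of $\nu_\sigma$ above $\tau+\sigma h$ is $\rho$. For $y\in(0,1]$, its mass within distance $y$ on either side of that point lies in $[cy^\gamma,Cy^\gamma]$.
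\item We have $\mathrm{KL}(\nu_\sigma,\nu_{-\sigma})\le Ch^{2\gamma}$.
\end{enumerate}
When $h=0$, we omit $\sigma$.
\end{lemma}

\begin{lemma}[A form of Assouad's lemma]\label{lem:assouad}
For $\sigma\in\{\pm1\}^D$, let $P_\sigma$ be a distribution and $f_\sigma$ a $\{0,1\}$-valued classifier. Let $Z_1,\dots,Z_D\subset\X\times\A$ be disjoint sets of total mass $\mu$, on which the law of $(X,A)$ does not depend on $\sigma$. Suppose that, whenever $\sigma$ and $\sigma'$ differ only at $i$, we have $f_{\sigma'}=1-f_\sigma$ on $Z_i$ and $n\mathrm{KL}(P_\sigma,P_{\sigma'})\le1/2$. Then $\max_\sigma\E_\sigma P_\sigma|\widehat f-f_\sigma|\ge\mu/4$ for every $\widehat f$.
\end{lemma}

The next two lemmas bound the complexity of the threshold functions.

\begin{lemma}[Small discrepancy gives a subspace]\label{lem:width}
Fix $m$ points, a pinned family, and $k\ge1$. There is a subspace of $\R^m$ of dimension at most $8k+1$ that lies within $\|\cdot\|_m$-distance $\sqrt{8k}\,\kappa_k$ of $1_G$ for every $G$ in the family.
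\end{lemma}

\begin{lemma}[Offset complexity]\label{lem:offset}
Let $\G$ have VC dimension at most $v$, and let $\mathcal H\subset\G$ be covered by $M\ge1$ pinned families. Let $|t|\le1$, and let $U$ be the convex hull of $\pm1$, $\pm t$ and $\pm1_G$, $G\in\mathcal H$. For any $m$ points, set
\[
\mathcal O_m(U)=\E_\ep\sup_{u\in U}\Big\{\langle\ep,u\rangle_m-\frac{\|u\|_m^p}{8pL}\Big\}.
\]
\begin{enumerate}
\item For every $k\ge1$, $\ \mathcal O_m(U)\le C(Mk/m)^{p'/2}+C\kappa_k\sqrt{kv\log(m+1)/m}$.
\item If $\kappa_N\le BN^{-\alpha}$ for all $N$, where $\alpha>1/2$, then $\mathcal O_m(U)\le C_{B,\alpha,M}\,m^{-\alpha p/(1+2\gamma\alpha)}$.
\end{enumerate}
\end{lemma}

The last two lemmas concern an i.i.d.\ sample of size $m=\lfloor n/4\rfloor$ under the margin condition. Let $q^\star=Pf^\star$. For a sample-dependent vector $f\in[0,1]^m$, put
\[
\mathcal E(f)=P[sf^\star]-\E P_m[sf],\qquad d_m(f)=P_m\big[|f-f^\star|\,|s-t^\star|\big].
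\]
Let $\widetilde f_q$ maximize $P_m[sf]$ over $\F_m(q)$. Write $\Gamma_n=(v^2+\sqrt{v\log n})\psi_n$. For regular $\G$ we may instead take $\Gamma_n=\psi_n$, and then constants may depend on $\G$. In both cases,
\begin{equation}\label{eq:floor}
1/m\le m^{-p'/2}\le C\psi_n\le C\Gamma_n .
\end{equation}
The margin condition forces $|t^\star|\le1/2$ almost surely, because $|s|\le1/2$ and there is conditional mass on both sides of $t^\star$. We choose a version with this bound everywhere.

\begin{lemma}[Value of the empirical program]\label{lem:value}
For every fixed $q\in[0,1]$, $\ \mathcal E(\widetilde f_q)\le C(\Gamma_n+|q-q^\star|^{p'})$.
\end{lemma}

\begin{lemma}[Using an estimated score]\label{lem:plug}
Fix $q$ and $\widehat\eta$. Let the sample-dependent vector $f\in\F_m$ satisfy $P_m[\widehat sf]\ge P_m[\widehat s\widetilde f_q]$. Put $\zeta(f)=\E[(P_mf-q^\star)P_mt^\star]$. Then
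\[
\E d_m(f)\le\mathcal E(f)+\zeta(f),\qquad \mathcal E(f)\le3\mathcal E(\widetilde f_q)+4e(\widehat\eta)+\zeta(f).
\]
If $P_mf$ is nonrandom, then $\zeta(f)=0$.
\end{lemma}

\section{Proofs of Results in Sections \ref{sec:setup} and \ref{sec:lower}}\label{app:lower}

\subsection{Proof of Proposition \ref{prop:bayes}}

Consider $\mathcal L(f;\Lambda,t)=P[f(s-t)]+\delta\Lambda$, for $0\le f\le1$ and for pairs with $0\le\Lambda\le1/\delta$ and $t\in\Lambda\mathcal C$. Both domains are convex and weakly compact, and $\mathcal L$ is affine and weakly continuous on each. By Sion's minimax theorem, there is a saddle point $(f^\star;\Lambda,t^\star)$, maximizing in $f$ and minimizing in $(\Lambda,t)$.

Maximality of $f^\star$ gives the first two conditions in \eqref{eq:kkt}. Also,
\[
\delta\Lambda=\mathcal L(0;\Lambda,t^\star)\le\mathcal L(f^\star;0,0)\le1/2,
\]
so $\Lambda<1/\delta$. Note that $\sup_{t\in\mathcal C}P[ft]=\DDP(f)$. If $\DDP(f^\star)>\delta$, every minimizer of $\mathcal L(f^\star;\cdot)$ would have $\Lambda=1/\delta$. So $f^\star$ is $\delta$-fair, and minimality gives $\delta\Lambda-P[f^\star t^\star]=0$.

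Now take any triple as in the statement and any $\delta$-fair $f$. Since $P[ft^\star]\le\delta\Lambda$,
\begin{equation}\label{eq:dRdE}
d_R(f)=d_E(f)+2P[(f^\star-f)t^\star]\ge d_E(f)\ge0.
\end{equation}

\subsection{Proof of Proposition \ref{prop:compare}}

We have $s\ne t^\star$ almost surely, so \eqref{eq:dRdE} shows that $f^\star=1\{s>t^\star\}$ is the unique optimum. Any other threshold function must therefore give the same decisions, apart from its own ties. The conditional lower bound then forces it to equal $t^\star$.

For every $y>0$, $\E d_\Delta(\widehat f)\le Ly^\gamma+\E d_E(\widehat f)/(2y)$. Optimizing over $y$ gives the first inequality. Both $d_E$ and $d_R$ are affine in $f$, so the second follows from \eqref{eq:dRdE} applied to $\E\widehat f$.

\subsection{Proof of Theorem \ref{thm:lower}}

By Proposition~\ref{prop:compare}, it suffices to treat $d_\Delta$, and we may prove the two terms separately. Fix a smooth $\chi:\R\to[-1/2,1/2]$ with bounded derivatives, such that $\chi(y)=y-3/8$ on $[0,3/4]$ and $\chi=1/8$ on $[7/8,1]$. For a density $\nu$ on $[-3/8,3/8]$, we say that \emph{$X$ is drawn from $\nu$} if $X_1-3/8\sim\nu$ and the other coordinates are independent and uniform. Below, $c_*>0$ is a small constant depending only on $\beta,\gamma,d$.

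\medskip\noindent\textbf{Part I: the thresholds.} Take $s(x)=\chi(x_1)$ throughout this part.

\emph{A cube of threshold functions.} Suppose first that $k_n\ge5$. Put $N=k_n-1$ and $\kappa=(N/n)^{1/(2\gamma)}$, so that $\kappa_N>\kappa$. Choose $b,b',a_1,\dots,a_N$ for which the minimum in Definition~\ref{def:disc} exceeds $\kappa$. These $N+2$ points are distinct, as otherwise the minimum would be zero.

Let $K$ be the convex hull of the vectors $(1_G(a_i))_{i\le N}$, $G\in\G_{b,b'}$. The support function of $K-K$ is at least $\kappa\|w\|_1$, so $K-K\supset[-\kappa,\kappa]^N$. Apply Lemma~\ref{lem:cube} and keep $2D$ of the resulting coordinates, where $D=\lfloor N/4\rfloor\ge N/8$. Relabel these points as $a_{i,j}$, with $i\le D$ and $j=\pm1$. Let $(\theta_{i,j})$ be the center of the cube, and let $h=c_*\kappa$ with $c_*\le2^{-11}$.

For each $\sigma\in\{\pm1\}^D$, there is then a convex combination $\theta_\sigma$ of indicators of groups in $\G_{b,b'}$ with
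\[
\theta_\sigma(a_{i,j})=\theta_{i,j}+4j\sigma_ih,\qquad\theta_\sigma(b)=1,\qquad\theta_\sigma(b')=0.
\]
Let $A$ have mass $1/4$ at each of $b,b'$, and mass $1/(4D)$ at each $a_{i,j}$. Because the points are paired, the mean $\bar\theta$ of $\theta_\sigma(A)$ does not depend on $\sigma$. Define
\[
t_\sigma=(\theta_\sigma-\bar\theta)/4,\qquad\tau_{i,j}=(\theta_{i,j}-\bar\theta)/4.
\]
Then $t_\sigma(a_{i,j})=\tau_{i,j}+j\sigma_ih$. The values $t_\sigma(b)$ and $t_\sigma(b')$ do not depend on $\sigma$, and they differ by $1/4$.

\emph{The distributions.} Under $P_\sigma$, draw $X$ from
\[
\nu_{j\sigma_i}^{\tau_{i,j},h,1/2}\ \text{ if }A=a_{i,j},\qquad
\nu^{t_\sigma(b),0,1/2+4\delta}\ \text{ if }A=b,\qquad
\nu^{t_\sigma(b'),0,1/2-4\delta}\ \text{ if }A=b'.
\]
The classifier $f_\sigma=1\{s>t_\sigma\}$ has acceptance rate $1/2$, and for every $G\in\G$,
\begin{equation}\label{eq:pins}
P_\sigma[(f_\sigma-1/2)1_G]=\delta\big(1_G(b)-1_G(b')\big).
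\end{equation}
Hence $f_\sigma$ is $\delta$-fair and $P_\sigma[f_\sigma t_\sigma]=\delta/4$. So \eqref{eq:kkt} holds with $\Lambda=1/4$, and $f_\sigma$ is Bayes-optimal.

Lemma~\ref{lem:dens} gives the margin condition. It also shows that the density of $X$ on $[0,3/4]\times[0,1]^{d-1}$ is bounded above. This density is bounded below as well, since every score is at distance at least $1/8$ from $t_\sigma(b)$ or from $t_\sigma(b')$. Thus $P_\sigma\in\mathcal P$ for $L\ge L_0$.

\emph{The bound.} Let $Z_i=\bigcup_{j}\{(x,a_{i,j}):x_1\le3/4,\ |s(x)-\tau_{i,j}|<h\}$. These sets have total mass $h^\gamma/\gamma$, and the law of $(X,A)$ on them does not depend on $\sigma$. Changing $\sigma_i$ flips $f_\sigma$ on $Z_i$, and
\[
n\mathrm{KL}(P_\sigma,P_{\sigma'})\le Cnh^{2\gamma}/D=Cc_*^{2\gamma}N/D\le1/2
\]
for small $c_*$. Lemma~\ref{lem:assouad} gives the lower bound $h^\gamma/(4\gamma)\ge c\sqrt{k_n/n}$.

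\emph{The case $k_n\le4$.} Choose $G\in\G$, $b\in G$ and $b'\notin G$, and give each point mass $1/2$. Let $h=c_*n^{-1/(2\gamma)}$. For $\sigma=\pm1$, draw $X$ from $\nu_\sigma^{1/8,h,1/2+2\delta}$ if $A=b$, and from $\nu_{-\sigma}^{-1/8,h,1/2-2\delta}$ if $A=b'$. Take $\Lambda=1/4+2\sigma h$ and $t_\sigma=\Lambda(1_G-1/2)$. Then \eqref{eq:pins} and \eqref{eq:kkt} hold, and $P_\sigma\in\mathcal P$ as before. Apply Lemma~\ref{lem:assouad} with $D=1$, where $Z_1$ consists of the scores between the two candidate thresholds of each group. This gives the bound $ch^\gamma\ge c\sqrt{k_n/n}$.

\medskip\noindent\textbf{Part II: the regression function.} We adapt the hypercube of \cite{AT}, pairing the perturbations so that the acceptance rates do not change. Take $G,b,b'$ as in the last case, with masses $1/2$, and set $t^\star=(1_G-1/2)/4$.

Let $\ell=1/(16\lceil n^{1/(2\beta+d)}\rceil)$. Partition the slab $[7/8,1]\times[0,1]^{d-1}$ into cubes of side $\ell$. Their number is even, so we may label their centers $x_{i,j}$, with $i\le D$ and $j=\pm1$. The \emph{core} of a cube is the concentric cube of half its side. Fix a smooth $u:\R^d\to[0,1]$ that is supported in $(-1/2,1/2)^d$ and equals one on $[-1/4,1/4]^d$. With $h=c_*\ell^\beta\le1/8$, put
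\[
s_\sigma(x)=\chi(x_1)+h\sum_{i,j}j\sigma_i\,u\big((x-x_{i,j})/\ell\big).
\]
These functions have bounded $\beta$-H\"older constants. The law of $(X,A)$ is the same for all $\sigma$:
\begin{itemize}
\item Given $A=b$, with probability $h^\gamma$, $X$ is uniform on the union of the cores. Otherwise it is drawn from $\nu^{1/8,0,\rho}$, where $\rho=1/2+2\delta/(1-h^\gamma)$.
\item Given $A=b'$, with probability $1/8$, $X$ is uniform on the slab. Otherwise it is drawn from $\nu^{-1/8,0,\rho'}$, where $\rho'=(3-16\delta)/7$.
\end{itemize}
Both $\rho$ and $\rho'$ lie in $[1/4,3/4]$. The classifier $f_\sigma=1\{s_\sigma>t^\star\}$ accepts half of the cores in group $b$, and the whole slab in group $b'$. Its acceptance rates are therefore $1/2+2\delta$ and $1/2-2\delta$. So \eqref{eq:pins} and \eqref{eq:kkt} hold with $\Lambda=1/4$.

In group $b$, the cores add mass $h^\gamma$ at distance $h$ from the threshold. In group $b'$, the slab is at distance at least $1/8$ from the threshold. Hence the margin condition holds. The density of $X$ is bounded above and below on its support, which is a union of two fixed boxes. Thus $P_\sigma\in\mathcal P$ for $L\ge L_0$.

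Let $Z_i$ consist of the two cores with index $i$, together with $A=b$. The total mass is $h^\gamma/2$. Since $\eta\in[1/2,3/4]$ on the slab, neighboring distributions satisfy $n\mathrm{KL}\le Cn\ell^dh^2\le1/2$. Lemma~\ref{lem:assouad} gives the bound $h^\gamma/8\ge c\phi_n^\gamma$.

\section{Proofs of Results in Section \ref{sec:upper}}

\subsection{Proof of Theorem \ref{thm:upper}}

Condition on $\mathcal S_1$, and write $e=e(\widehat\eta)$.

\emph{The acceptance rate.} Let $f$ be the maximizer in Step 2. Since $\widetilde f_{q^\star}\in\F_m$, Lemmas~\ref{lem:value} and \ref{lem:plug} with $q=q^\star$ give
\begin{equation}\label{eq:step2}
\E d_m(f)\le C\Gamma_n+4e+2\zeta(f).
\end{equation}
Let $\Upsilon=|(P_m-P)f^\star|+\sup_y|(P_m-P)1\{|s-t^\star|\le y\}|$. By (F1), $\E\Upsilon^2\le C/m$. For every $y>0$,
\[
|\widehat q-q^\star|\le P_m|f-f^\star|+|(P_m-P)f^\star|\le d_m(f)/y+Ly^\gamma+\Upsilon .
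\]
Optimizing over $y$ gives $|\widehat q-q^\star|^{p'}\le C(d_m(f)+\Upsilon^{p'})$. Since $p'\le2$, \eqref{eq:floor} and \eqref{eq:step2} imply
\[
\E|\widehat q-q^\star|^{p'}\le C(\Gamma_n+e)+C\,\E\big[|\widehat q-q^\star|\,|P_mt^\star|\big].
\]
By Young's inequality, the last term is at most $\frac12\E|\widehat q-q^\star|^{p'}+C\E|P_mt^\star|^p$. Since $p\ge2$, $|t^\star|\le1/2$ and $Pt^\star=0$, we have $\E|P_mt^\star|^p\le1/m$. Therefore
\begin{equation}\label{eq:qhat}
\E|\widehat q-q^\star|^{p'}\le C(\Gamma_n+e).
\end{equation}

\emph{The risk.} Now condition also on $\mathcal S_2$. Fix $I$, let $Z$ be a fresh draw of $(X,A)$, and let $f$ be the maximizer in Step 3 on the i.i.d.\ sample $I\cup\{Z\}$. By equivariance, $\E[s(Z)f_I(Z)]=\E P_m[sf]$. Hence $\E d_R(f_I)=2\mathcal E(f)$.

Here $P_mf=\widehat q$ is fixed, so $\zeta(f)=0$. Lemmas~\ref{lem:value} and \ref{lem:plug} with $q=\widehat q$ give
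\[
\mathcal E(f)\le C\big(\Gamma_n+e+|\widehat q-q^\star|^{p'}\big).
\]
Average over $I$, then over $\mathcal S_2$ using \eqref{eq:qhat}, and finally over $\mathcal S_1$.

\subsection{Proof of Corollary \ref{cor:minimax}}

By (F6) and the Cauchy--Schwarz inequality, for almost all $x$ and all $y>0$,
\[
\E\big[|\widehat\eta(x)-\eta(x)|\,1\{2|\widehat\eta(x)-\eta(x)|>y\}\big]\le C\phi_n\exp(-cy^2/\phi_n^2).
\]
Take $y=|s-t^\star|$ and integrate. The margin condition gives
\[
\E e(\widehat\eta)\le C\phi_n\sum_{j\ge0}e^{-cj^2}\big((j+1)\phi_n\big)^\gamma\le C\phi_n^{1+\gamma}.
\]
Now combine Theorems~\ref{thm:lower}, \ref{thm:upper} and \ref{thm:fair} with Proposition~\ref{prop:compare}.

\subsection{Proof of Theorem \ref{thm:fair}}

Condition on $\mathcal S_1$ and $\mathcal S_2$. Let $P_{I^c}$ be the empirical measure of the $m$ points of $\mathcal S_3\setminus I$. For $J\subset\mathcal S_3$ of size $m$, let $f^J$ be the maximizer of Step 3 on $J$. Pairs $(I,j)$ with $j\notin I$ correspond bijectively to pairs $(J,j)$ with $j\in J$. Thus, for any function $g$ of the attribute,
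\[
\operatorname*{avg}_I P_{I^c}[(f_I-\widehat q)g]=\operatorname*{avg}_J\frac1m\sum_{j\in J}(f^J_j-\widehat q)g(A_j).
\]
The right side is zero for $g=1$, and lies in $[-\delta,\delta]$ for $g=1_G$.

Since $f_I$ is independent of the points outside $I$, the left side has the same expectation as $P[(\widehat f_n-\widehat q)g]$. Taking full expectations gives $P[\E\widehat f_n]=\E\widehat q$ and $|P[(\E\widehat f_n-\E\widehat q)1_G]|\le\delta$. This is fairness on average.

Next, let
\[
\Xi_I=\sup_{g\in\{1\}\cup\{1_G:G\in\G\}}\big|(P_{I^c}-P)[(f_I-\widehat q)g]\big|,\qquad\Xi=\operatorname*{avg}_I\Xi_I .
\]
The identity above gives $|P\widehat f_n-\widehat q|\le\Xi$ and $|P[(\widehat f_n-\widehat q)1_G]|\le\delta+\Xi$. So $\DDP(\widehat f_n)\le\delta+2\Xi$. Given the points in $I$, (F1) and the bounded differences inequality yield
\[
\E e^{y\Xi_I}\le\exp\big(Cy\sqrt{v/m}+y^2/(8m)\big),\qquad y>0.
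\]
By Jensen's inequality, $\Xi$ satisfies the same bound. Markov's inequality completes the proof.

\section{Proofs of Results in Section \ref{sec:examples}}

We use a direct consequence of Definition~\ref{def:disc}. If $\kappa_N\le CN^{-\alpha}$ for all $N$, then
\begin{equation}\label{eq:solve}
k_n\le Cn^{1/(1+2\gamma\alpha)},\qquad\psi_n\le Cn^{-\alpha(1+\gamma)/(1+2\gamma\alpha)}.
\end{equation}
If $\kappa_N\ge cN^{-\alpha}$ for all $N$, the reverse bounds hold. In this appendix, constants may depend on $\G$.

\subsection{Proof of Theorem \ref{thm:tri}}

Suppose that $\G$ shatters $N+2$ points. Using two of them as $b,b'$ shows that $\kappa_N=1$ and $\omega\ge2^N$. So finite overlap implies finite VC dimension. It also follows that infinite VC dimension gives $k_n=n$, and Theorem~\ref{thm:lower} then proves case 3.

If $\omega<\infty$, the differences $1_G-1_{G'}$ in a pinned family span a space of dimension less than $\omega$. Hence $\kappa_\omega=0$ and $1\le k_n\le\omega$. This proves case 1.

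Let $\omega=\infty$ and fix $N$. Choose $2^N$ distinct groups in one pinned family, and a minimal finite set $T\subset\A$ on which their traces are distinct. Then $|T|\ge N$. By minimality, for each $a\in T$, two of the traces differ only at $a$. On any $N$ points of $T$, the maximum in Definition~\ref{def:disc} is therefore at least $\|w\|_\infty\ge1/N$. So
\begin{equation}\label{eq:gap}
\kappa_N\ge1/N\quad\text{for all }N,
\end{equation}
which gives $k_n\ge n^{1/(1+2\gamma)}$ and the lower bound in case 2.

For the upper bound we use Matou\v sek's theorem \cite{Ma}: if a family has $O(m^D)$ traces on any $m$ points, where $D>1$, then $\mathrm{disc}_N=O(N^{1/2-1/(2D)})$. Take $D=\max(v,2)$. By \eqref{eq:disc}, the bound \eqref{eq:solve} holds with $\alpha=1/2+1/(2D)$. The exponent $\alpha(1+\gamma)/(1+2\gamma\alpha)$ exceeds $1/2$, because $\alpha>1/2$.

\subsection{Proof of Corollary \ref{cor:geo}}

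All these families have infinite overlap, so \eqref{eq:gap} holds. For intervals and half-lines, alternating signs give $\mathrm{disc}_N\le1$. For boxes, $\mathrm{disc}_N$ is bounded by a power of $\log N$ \cite{Ni}. These cases follow from \eqref{eq:disc} and Definition~\ref{def:disc}.

For half-spaces with $r\ge2$, let $\alpha=(r+1)/(2r)$. Matou\v sek's theorem with $D=r$ gives $\kappa_N\le CN^{-\alpha}$. For the converse, we use a result of Alon et al.\ \cite{AGHM}, who build on Alexander \cite{Al}. For every $N$, there are $N$ points in $\R^r$ such that, for every $w$, some half-space $H$ satisfies
\[
|w(H)-w(H^c)|\ge cN^{-\alpha}\|w\|_1,\qquad\text{where }w(H)=\textstyle\sum_iw_i1_H(a_i).
\]
Realize each of the finitely many half-space partitions of these points by a non-vertical hyperplane. Add one horizontal hyperplane above all the points and one below. Choose $b$ above all these hyperplanes and $b'$ below them. The traces of $\G_{b,b'}$ then include the empty set, the full set, and one side of each partition. So the maximum in Definition~\ref{def:disc} is at least $\max(|w(H)|,|w(H^c)|)$. Hence $\kappa_N\ge cN^{-\alpha}/2$, and \eqref{eq:solve} and its converse apply.

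\section{Proofs of Lemmas}\label{app:lemmas}

\subsection{Proof of Lemma \ref{lem:cube}}

Let $Q=[-\kappa,\kappa]^N$. The assumption implies $\vol(K)>0$. By Fubini's theorem,
\[
\int\vol\big(K\cap(x+Q)\big)\,dx=\vol(K)\vol(Q).
\]
The integrand vanishes outside $K+Q$. This set lies in a translate of $2(K-K)$, so by (F4) its volume is at most $8^N\vol(K)$. Hence $K$ fills at least a fraction $8^{-N}$ of some cube $x+Q$.

Let $J=512$ and $h=2\kappa/J=\kappa/256$. Average over the translates $y+h\{0,\dots,J-1\}^N$ of a grid in $x+Q$. For some $y$, the set
\[
\Theta=\{z\in\{0,\dots,J-1\}^N:y+hz\in K\}
\]
has at least $(J/8)^N=64^N$ elements.

Associate with $z\in\Theta$ the set $\{(i,j):1\le j\le z_i\}\subset\{1,\dots,N\}\times\{1,\dots,J\}$. These sets are distinct. If their VC dimension were at most $N/2$, then (F1) would give $|\Theta|\le(2eJ)^{N/2}<64^N$. So they shatter more than $N/2$ pairs $(i,j_i)$. The first coordinates of these pairs are distinct, since two pairs with the same $i$ cannot be shattered.

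Thus, on these coordinates, $K$ realizes every pattern of inequalities
\[
x_i\le y_i+h(j_i-1)\qquad\text{or}\qquad x_i\ge y_i+hj_i .
\]
The support function of the projection of $K$ therefore dominates that of $\prod_i[y_i+h(j_i-1),\,y_i+hj_i]$. By convexity, the projection contains this cube.

\subsection{Proof of Lemma \ref{lem:dens}}

Let $\mu=2h^\gamma/\gamma\le1/16$, which is the integral of $\nu_0$ over $(\tau-h,\tau+h)$. Set $\nu_\sigma=\nu_0$ on this interval. On each of the two outer intervals, let $\nu_\sigma$ be a constant multiple of $\nu_0$. Choose the left and right masses to be
\[
(1-\rho-\mu,\ \rho)\ \text{ for }\sigma=1,\qquad(1-\rho,\ \rho-\mu)\ \text{ for }\sigma=-1 .
\]
The outer intervals have length at least $3/32$ and mass at least $3/16$, so the multiples lie in $[c,C]$. This proves part 1 and the first claim of part 2.

The upper bound in part 2 follows from $\nu_0(x)\le|x-\tau-\sigma h|^{\gamma-1}$. For $y\le1/16$, an interval of length $y$ adjacent to $\tau+\sigma h$ lies in $[-3/8,3/8]$. It contains an open subinterval of length $y/2$ that avoids $\tau\pm h$, and this has mass at least $cy^\gamma$. Monotonicity extends the bound to $y\le1$.

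Finally, the likelihood ratio is constant on each of the three intervals. The $\chi^2$-divergence, which bounds the KL divergence, is thus at most $2\mu^2/(3/16)$.

\subsection{Proof of Lemma \ref{lem:assouad}}

Let $\sigma,\sigma'$ differ only at $i$. By Pinsker's inequality, the laws of the two training samples are within $1/2$ in total variation. So, for each $z\in Z_i$,
\[
\E_\sigma|\widehat f(z)-f_\sigma(z)|+\E_{\sigma'}|\widehat f(z)-f_{\sigma'}(z)|\ge1/2 .
\]
Integrate over $Z_i$, average over $\sigma$, and sum over $i$.

\subsection{Proof of Lemma \ref{lem:width}}

We may assume $m>8k$. Fix $G_0$ in the pinned family, and let $V\subset\R^m$ be the finite set of vectors $1_G-1_{G_0}$. For a probability measure $\pi$ on $V$, let $\Sigma_\pi=\E_\pi xx^\top$ have eigenvalues $\lambda_1\ge\dots\ge\lambda_m$. We claim that
\begin{equation}\label{eq:tail}
\sum_{j>4k}\lambda_j\le4mk\kappa_k^2 .
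\end{equation}
This is clear if $\lambda_{4k}=0$. Otherwise, obtain $\Sigma'$ from $\Sigma_\pi$ by replacing each $\lambda_j$ with $\min(\lambda_j,\lambda_{4k})$. Then $\Sigma'\preceq\Sigma_\pi$ and $\tr\Sigma'=4k\|\Sigma'\|+\sum_{j>4k}\lambda_j$. Take the $k$ coordinates given by (F3) for $\Sigma'$. By Definition~\ref{def:disc}, they support a vector $w$ with $\|w\|_1=1$ and $|w^\top x|\le\kappa_k$ for all $x\in V$. Since $\|w\|_2^2\ge1/k$,
\[
\kappa_k^2\ge w^\top\Sigma_\pi w\ge w^\top\Sigma'w\ge\frac{\tr\Sigma'}{4mk}.
\]
This proves \eqref{eq:tail}.

Let $Q$ range over the symmetric matrices with $0\preceq Q\preceq I$ and $\tr Q\le4k$. The minimax theorem gives
\[
\min_Q\max_{x\in V}x^\top(I-Q)x=\max_\pi\min_Q\tr\big((I-Q)\Sigma_\pi\big)\le4mk\kappa_k^2 .
\]
The last step uses \eqref{eq:tail}, with $Q$ the projection on the top $4k$ eigenvectors of $\Sigma_\pi$.

For a minimizing $Q$ on the left, let $\Pi$ project on its eigenvectors with eigenvalue above $1/2$. Then $\Pi$ has rank at most $8k$, and $I-\Pi\preceq2(I-Q)$. So $\|(I-\Pi)x\|_m^2\le8k\kappa_k^2$ for all $x\in V$. Adding $1_{G_0}$ to the range of $\Pi$ gives the subspace.

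\subsection{Proof of Lemma \ref{lem:offset}}

\emph{Part 1.} Add together the $M$ subspaces from Lemma~\ref{lem:width} and the span of $1$ and $t$. The sum has dimension at most $11Mk$. Let $\Pi$ be the orthogonal projection on it. For $u\in U$,
\[
\langle\ep,u\rangle_m\le\|\Pi\ep\|_m\|u\|_m+\max_{G\in\mathcal H}|\langle\ep,(I-\Pi)1_G\rangle_m|,
\]
where an empty maximum is zero. By Young's inequality, the first term minus $\|u\|_m^p/(8pL)$ is at most $C\|\Pi\ep\|_m^{p'}$. Since $p'\le2$, we have $\E\|\Pi\ep\|_m^{p'}\le(11Mk/m)^{p'/2}$.

The second term is a maximum over at most $(m+1)^v$ vectors, each of norm at most $\sqrt{8k}\,\kappa_k$. The sub-Gaussian maximal inequality bounds its mean by $C\kappa_k\sqrt{kv\log(m+1)/m}$.

\emph{Part 2.} Here constants may depend on $B,\alpha,M$. Let $F$ be the convex hull of the indicators of a pinned family. If $F$ realizes all patterns at scale $y$ on $N$ points, then $\kappa_N\ge y$. Indeed, for a given $w$, compare the pattern $\mathrm{sign}(w)$ with its opposite. Also, $F$ takes values in $[0,1]$. So there is an integer $B'$ with $\mathrm{fat}(F,y)\le B'\lfloor y^{-1/\alpha}\rfloor$ for all $y>0$.

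To meet the hypothesis of (F5), we enlarge $F$. On a disjoint copy of $\{1,\dots,B'\}\times\{1,2,\dots\}$, take all functions with $0\le f(i,j)\le j^{-\alpha}$. Extend both classes by zero and form their union. No function in the union is positive on both domains, so a shattered set lies in one of them. The union therefore has dimension exactly $B'\lfloor y^{-1/\alpha}\rfloor$, and (F5) applies with $\lambda=2^\alpha$.

Hence the log-covering number of $F$ in $\|\cdot\|_m$ at scale $y\le1$ is at most $Cy^{-1/\alpha}$. The same bound holds for $U$, because $U$ is contained in a sum of two segments and $2M$ sets of the form $\pm[0,1]F$.

Let $y_0=m^{-\alpha/(1+2\gamma\alpha)}$ and $W=y_0^{-1}\sup\{\langle\ep,u\rangle_m:u\in U,\ \|u\|_m\le y_0\}$. Dudley's entropy bound \cite{VW} gives
\[
(\E W^2)^{1/2}\le\frac{C}{y_0\sqrt m}\int_0^{y_0}y^{-1/(2\alpha)}\,dy\le Cy_0^\gamma .
\]
Since $U$ is convex and contains zero, $\langle\ep,u\rangle_m\le W\max(y_0,\|u\|_m)$ for all $u\in U$. By Young's inequality, $\mathcal O_m(U)\le\E[Wy_0+CW^{p'}]\le Cy_0^p$.

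\subsection{Proof of Lemma \ref{lem:value}}

\emph{Reduction to pinned families.} Let $\mathcal H=\{G\in\G:\delta/2\le P(G)\le1-\delta/2\}$. By (F1), there is a set of at most $Cv/\delta^2$ points whose empirical measure differs from $P$ by less than $\delta/2$ on every group. Each $G\in\mathcal H$ contains one of these points and omits another. So $\mathcal H$ is covered by $M\le Cv^2$ pinned families.

Let $V_m$ be the maximum of $P_m[sf]$ when only the groups in $\mathcal H$ are used in the definition of $\F_m(q)$. If $f\in[0,1]^m$ and $P_mf=q$, then $|P_m[(f-q)1_G]|\le\min(P_m(G),1-P_m(G))$. The omitted constraints are thus redundant when $\sup_G|P_m(G)-P(G)|\le\delta/2$. By (F1), this event fails with probability at most $Cv/m$. Therefore
\begin{equation}\label{eq:heavy}
\mathcal E(\widetilde f_q)\le P[sf^\star]-\E V_m+Cv/m .
\end{equation}

\emph{Duality.} By linear programming duality,
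\[
V_m=\min\big\{P_m[(s-t)_++qt]+\delta\|w\|_1\big\},
\]
where the minimum is over finite sums $t=w_0+\sum_{j\ge1}w_j1_{G_j}$ with $G_j\in\mathcal H$, and $\|w\|_1=\sum_{j\ge1}|w_j|$. Since $(s-t)_++qt\ge qs$, a minimizer has $\delta\|w\|_1\le V_m-qP_ms\le1/2$. We may take $w_0$ between the least and the greatest sample value of $s-\sum_{j\ge1}w_j1_{G_j}$. Then $|w_0|\le1/2+1/(2\delta)$.

Let $U$ be the class in Lemma~\ref{lem:offset} built from $\mathcal H$ and $t^\star$, and let $\varrho=2/\delta$. For the minimizer just chosen, $u=t-t^\star$ belongs to $\varrho U$.

\emph{Expansion around $t^\star$.} Since $f^\star$ is $\delta$-fair and $Pt^\star=0$,
\[
\delta\|w\|_1\ge P[(f^\star-q^\star)t]=P[f^\star t^\star]+P[(f^\star-q^\star)u].
\]
Define $\ell_u=(s-t^\star-u)_+-(s-t^\star)_++qu$, which is $1$-Lipschitz in the value of $u$. Almost surely, $\ell_u=(q-f^\star)u+B_u$, where
\[
B_u=\int_0^{|u|}1\{0<\mathrm{sign}(u)(s-t^\star)\le y\}\,dy .
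\]
Substituting these two relations into the dual objective gives
\begin{equation}\label{eq:expand}
V_m\ge P_m[(s-t^\star)_++qt^\star]+P[f^\star t^\star]+(P_m-P)\ell_u+(q-q^\star)Pu+PB_u .
\end{equation}
The first two terms have total expectation $P[sf^\star]$.

The function $u$ depends only on $A$, and $|u|\le\varrho$. For $y\le\varrho$, the conditional mean of the integrand in $B_u$ is at least $(y/\varrho)^\gamma/L$ by the margin condition. So
\[
PB_u\ge2c_0P|u|^p,\qquad c_0=1/(2pL\varrho^\gamma).
\]
Young's inequality gives $|(q-q^\star)Pu|\le c_0P|u|^p+C|q-q^\star|^{p'}$. Thus \eqref{eq:expand} implies
\begin{equation}\label{eq:sup}
P[sf^\star]-\E V_m\le C|q-q^\star|^{p'}+\E\sup_{u\in\varrho U}\big\{(P-P_m)\ell_u-c_0P|u|^p\big\}.
\end{equation}

\emph{Symmetrization.} Put $\varphi_u=-\ell_u+c_0|u|^p/2$, which is $2$-Lipschitz in $u$ on $[-\varrho,\varrho]$. The expression in braces equals
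\[
(P_m-P)\varphi_u-\frac{c_0}2(P_m+P)|u|^p .
\]
By Jensen's inequality, we may replace $P$ with the empirical measure of an independent sample. The negative term is then unchanged when corresponding points of the two samples are exchanged. Introducing random signs, splitting the supremum, and applying (F2) bounds the expectation in \eqref{eq:sup} by
\[
2\E\sup_{u\in\varrho U}\Big\{\langle\ep,\varphi_u\rangle_m-\frac{c_0}2P_m|u|^p\Big\}
\le2\E\sup_{u\in\varrho U}\Big\{2\langle\ep,u\rangle_m-\frac{c_0}2\|u\|_m^p\Big\}
=4\varrho\,\E\mathcal O_m(U).
\]
Here we also used $P_m|u|^p\ge\|u\|_m^p$, which holds because $p\ge2$.

Apply part 1 of Lemma~\ref{lem:offset} with $k=k_n$. Since $\kappa_{k_n}\sqrt{k_n/n}\le\psi_n$, $m\ge n/8$ and $M\le Cv^2$, we get
\[
\mathcal O_m(U)\le C\big(v^2+\sqrt{v\log n}\big)\psi_n .
\]
If $\kappa_N=0$ for some $N$, use part 1 with $k=N$ instead. If $\kappa_N\asymp N^{-\alpha}$ with $\alpha>1/2$, use part 2 and the converse of \eqref{eq:solve}. In both of these cases, $\mathcal O_m(U)\le C_\G\psi_n$. The lemma follows from \eqref{eq:floor}, \eqref{eq:heavy} and \eqref{eq:sup}.

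\subsection{Proof of Lemma \ref{lem:plug}}

The function $t^\star$ is an almost sure limit of finite sums $\Lambda\sum_jw_j(1_{G_j}-P(G_j))$ with $\|w\|_1\le1$. Hence, almost surely, every $f\in\F_m$ satisfies $P_m[(f-P_mf)t^\star]\le\delta\Lambda$. It follows that
\[
d_m(f)=P_m[(f^\star-f)(s-t^\star)]\le P_m[s(f^\star-f)]-P_m[f^\star t^\star]+\delta\Lambda+P_mf\cdot P_mt^\star .
\]
Take expectations, using $P[f^\star t^\star]=\delta\Lambda$ and $\E P_mt^\star=0$. This proves the first inequality. The identity $\E P_mt^\star=0$ also shows that $\zeta(f)=0$ when $P_mf$ is nonrandom. In particular, $\E d_m(\widetilde f_q)\le\mathcal E(\widetilde f_q)$.

For any $f'\in[0,1]^m$, we have pointwise
\[
|\widehat s-s|\,|f'-f^\star|\le|\widehat s-s|\,1\{|s-t^\star|<2|\widehat s-s|\}+\tfrac12|s-t^\star|\,|f'-f^\star| .
\]
The assumption on $f$ gives
\[
P_m[s(\widetilde f_q-f)]\le P_m[(s-\widehat s)(\widetilde f_q-f)]\le P_m\big[|\widehat s-s|\,(|\widetilde f_q-f^\star|+|f-f^\star|)\big].
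\]
Combining these bounds and taking expectations,
\[
\mathcal E(f)-\mathcal E(\widetilde f_q)\le2e(\widehat\eta)+\tfrac12\mathcal E(\widetilde f_q)+\tfrac12\big(\mathcal E(f)+\zeta(f)\big).
\]
Rearranging gives the second inequality.

\end{document}
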